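# Tensor randomized extended Kaczmarz methods on long tubes: sharp iteration counts and cutoff for a fixed kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper determines how the iteration counts of the tensor randomized extended Kaczmarz method and its block version depend on the tube length $n$ when the coefficient tensor is a fixed, finitely supported convolution kernel. The partitions are fixed, some block has smaller normal rank than the symbol of the kernel, and the relative error is measured in mean square. We prove matching upper and lower bounds. If the symbol and its blocks lose rank on the unit circle only at roots of unity, the worst-case count for a small fixed tolerance has order $n^{2a}$ or $n^{2a}\log n$, where $a$ is the larger of a row and a column vanishing order. For Gaussian solutions the count is then bounded or of order $n^{2a'}\log n$ with $a'\le a$. The logarithm comes from an overshoot of the error. If $z=1$ is the only singular point, a logarithm in the worst-case count comes with a cutoff: the leading term does not depend on the tolerance. We also characterize the kernels whose worst-case count stays bounded.

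**Keywords** Tensor equations · T-product · Extended Kaczmarz method · Lower bounds · Cutoff

**Mathematics Subject Classification (2010)** 65F10 · 65F20

## 1 Introduction

We consider the possibly inconsistent tensor system

$$\mathscr A*\mathscr X=\mathscr B,\tag{1}$$

where $*$ is the t-product [1], $\mathscr A\in\mathbb C^{m\times l\times n}$ and $\mathscr B\in\mathbb C^{m\times b\times n}$. The target is the least squares solution $\mathscr X_*=\mathscr A^\dagger*\mathscr B$. In deblurring and filtering, the tubes of $\mathscr A$ hold a short kernel padded with zeros, and $n$ is the length of the signal.

For matrices, the randomized extended Kaczmarz (REK) method of Zouzias and Freris [2] couples a column iteration with a row iteration. Du [3] sharpened its upper bound, Zhang and Li [4] followed its mean error along singular vectors, and Dumitrescu [5] compared it with coordinate descent. Ma and Molitor [6] introduced the tensor randomized Kaczmarz (TRK) method for consistent systems. Huang and Zhong [7] then proposed the extended method TREK and its block version TREBK, which project with pseudoinverses of slices, and tested them on banded blurs. Linear convergence has also been proved for a pseudoinverse-free extended method [8], a block extended method [9] and a greedy double-block method [10]. All of these tensor results are upper bounds. The bounds in [9, 10] contain inverse singular values of row blocks, and a similar quantity appears in the noise analysis of TRK in [11].

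We ask the following question: *if the kernel is fixed and the signal gets longer, how many iterations do TREK and TREBK need?*

The condition number does not answer it. In matrix REK, the sampling probabilities cancel the normalization of the steps, so the row and column iterations have the same spectral gap. In TREK, the probabilities are averaged over the Fourier frequencies, while each frequency is normalized separately. The two gaps can then have different orders. The error can also grow by a power of $n$ even when both gaps are bounded below.

For fixed partitions in which some block has smaller normal rank than the kernel, we determine the mean-square iteration count up to constant factors, jointly in $n$ and a small tolerance (Theorem 2). We characterize when it is bounded in $n$ (Theorem 3), and find its order for Gaussian solutions (Theorem 4). These results rest on upper and lower bounds valid for every tensor (Theorem 1). To our knowledge, matching lower bounds, the overshoot and the cutoff have not been established for these methods before.

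Several ideas are borrowed. The Fourier decoupling is from [6], the link between the column iteration and coordinate descent is from [5], and the linear recursion for second moments follows [12]. The relation between zeros of a symbol and small eigenvalues is classical for Toeplitz matrices [13]. The notion of cutoff comes from Markov chains [14] and has been studied for linear systems with multiplicative noise [15].

Section 2 sets up the notation, Sect. 3 states the results, Sect. 4 works out three examples, and Sect. 5 concludes. The theorems are proved in the appendix.

## 2 Preliminary

We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the order of Hermitian matrices. The notation $f\asymp g$ means $cg\le f\le Cg$. Unless stated otherwise, the positive constants $c,C$ depend only on the kernel and the partitions. Table 1 collects the main symbols.

**Table 1** Main symbols

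| Notation | Description |
|---|---|
| $A(z)$, $\mathscr A_n$ | Symbol, and its tensor of tube length $n$ |
| $p_i$, $q_j$ | Row and column sampling probabilities |
| $\phi_k(z)$ | Mean-square error at frequency $z$ after $k$ steps |
| $\Sigma$ | Set of singular points on the unit circle |
| $\operatorname{ord}$ | Order of vanishing at a given point |
| $K_n(\epsilon)$, $\bar K_n(\epsilon)$ | Worst-case and Gaussian iteration counts |

**Definition 1** A *kernel* is a finite list $A_0,\dots,A_w\in\mathbb C^{m\times l}$. Its *symbol* is $A(z)=\sum_\nu A_\nu z^\nu$. For $n>w$, the tensor $\mathscr A_n$ has the $n$ frontal slices $A_0,\dots,A_w,0,\dots,0$.

The Fourier transform along tubes turns $\mathscr A_n$ into the matrices $A(\omega)$, $\omega^n=1$. T-products and pseudoinverses act on each of these separately [1].

Fix partitions $\{I_i\}$ of $[m]$ and $\{J_j\}$ of $[l]$ such that no block $A_{I_i:}(z)$ or $A_{:J_j}(z)$ vanishes identically. The probabilities

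$$p_i=\|\mathscr A_{I_i::}\|_F^2/\|\mathscr A\|_F^2,\qquad q_j=\|\mathscr A_{:J_j:}\|_F^2/\|\mathscr A\|_F^2$$

are positive and independent of $n$. These are their only properties used in the theorems.

**Definition 2** The *normal rank* of a polynomial matrix is its largest rank. A point $\zeta$ of the unit circle is *singular* if $A(\zeta)$ or one of its blocks has less than its normal rank. The singular points form a finite set $\Sigma$. For $\zeta\in\Sigma$, put

$$N_\zeta=N_\zeta(n)=\max\{1/|\theta|:\ \theta\in\mathbb R\setminus\{0\},\ (\zeta e^{\mathrm i\theta})^n=1\}.$$

We always have $N_\zeta\ge n/2\pi$, with equality for $\zeta=1$. If $\zeta$ is a root of unity, then $N_\zeta\asymp n$.

At a frequency $z$, write $A=A(z)$ and define

$$P=A^\dagger A,\quad Q=AA^\dagger,\quad P_i=A_{I_i:}^\dagger A_{I_i:},\quad Q_j=A_{:J_j}A_{:J_j}^\dagger,\quad L_i=A_{I_i:}^\dagger\,\mathrm{Id}_{I_i:}.$$

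Then $L_iA=P_i$ and $P_iL_i=L_i$. The averages $R=\sum p_iP_i$ and $S=\sum q_jQ_j$ have the same ranges as $P$ and $Q$. For $A\neq0$, let $\gamma_1$ and $\gamma_2$ be the smallest positive eigenvalues of $R$ and $S$, and set

$$\gamma=\min\{\gamma_1,\gamma_2\},\quad \Gamma=\max\{\gamma_1,\gamma_2\},\quad \kappa_1=\|A\|\max_i\|A_{I_i:}^\dagger\|,\quad \kappa_2=\|A\|\max_j\|A_{:J_j}^\dagger\|.$$

For matrices $H$ of a fixed rank, $H^\dagger=f(H^*H)H^*$, where the coefficients of the polynomial $f$ are ratios of coefficients of the characteristic polynomial of $H^*H$. Since $\bar z=1/z$ on the unit circle, all the matrices above are continuous rational functions of $z$ off $\Sigma$.

Near $\zeta\in\Sigma$ we write $z=\zeta e^{\mathrm i\theta}$. The projections are bounded, so they extend analytically from $\theta\ne0$ to $\theta=0$. Rellich's theorem [16, Ch. II, §6] states that the eigenvalues of a Hermitian matrix depending analytically on a real parameter can be labelled analytically. A nonnegative analytic function that is not identically zero vanishes to even order. This justifies the next definition.

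**Definition 3** For $\zeta\in\Sigma$, the nonnegative integers $\alpha,\beta,\rho_1,\rho_2$ are given by

$$\gamma_1\asymp\theta^{2\alpha},\qquad\gamma_2\asymp\theta^{2\beta},\qquad\kappa_1\asymp|\theta|^{-\rho_1},\qquad\kappa_2\asymp|\theta|^{-\rho_2}\qquad(\theta\to0).$$

We put $a=a_\zeta=\max\{\alpha,\beta\}$.

For single slices, these integers can be read off from minors. Let $r$ be the normal rank of $A$, and let

$$d_\nu=\min_{|I|=|J|=\nu}\Big\{\operatorname{ord}\det A_{IJ}-\sum_{i\in I}\operatorname{ord}A_{i:}\Big\},\qquad d_0=0.$$

By the Cauchy–Binet formula, the $\nu$th elementary symmetric function of the eigenvalues of $R$ has order $2d_\nu$. The ratio of the $(r-1)$th to the $r$th is $\operatorname{tr}R^\dagger\asymp1/\gamma_1$. Hence

$$\alpha=d_r-d_{r-1},\qquad \rho_1=\max_i\operatorname{ord}A_{i:}-\min_i\operatorname{ord}A_{i:}.\tag{2}$$

In particular, $\alpha=0$ exactly when the rows, each divided by its own power of $z-\zeta$, have rank $r$ at $\zeta$. Transposing gives $\beta$ and $\rho_2$.

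## 3 The iteration count of the TREK and TREBK methods

Algorithm 1 recalls TREBK. When all blocks are single slices, it is TREK.

**Algorithm 1** TREBK [7].

1. Set $\mathscr X^0=0$ and $\mathscr Z^0=\mathscr B$.
2. For $k=1,2,\dots$, draw $j=j_k$ and $i=i_k$ independently with probabilities $q_j$ and $p_i$, and set

$$\begin{aligned}\mathscr Z^k&=\mathscr Z^{k-1}-\mathscr A_{:J_j:}*\mathscr A_{:J_j:}^\dagger*\mathscr Z^{k-1},\\ \mathscr X^k&=\mathscr X^{k-1}-\mathscr A_{I_i::}^\dagger*(\mathscr A_{I_i::}*\mathscr X^{k-1}-\mathscr B_{I_i::}+\mathscr Z^k_{I_i::}).\end{aligned}$$

For $\mathscr A=\mathscr A_n$, define the worst expected relative error and the iteration count by

$$E_n(k)=\sup_{\mathscr B:\ \mathscr X_*\ne0}\frac{\mathbb E\|\mathscr X^k-\mathscr X_*\|_F^2}{\|\mathscr X_*\|_F^2},\qquad K_n(\epsilon)=\min\{k:\ E_n(k')\le\epsilon\text{ for all }k'\ge k\}.$$

At each frequency, define random matrices by $W_0=A$, $F_0=P$ and

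$$W_k=(\mathrm{Id}-Q_{j_k})W_{k-1},\qquad F_k=(\mathrm{Id}-P_{i_k})F_{k-1}+L_{i_k}W_k.\tag{3}$$

They satisfy $W_k=QW_kP$ and $F_k=PF_kP$. Substitution in Algorithm 1 shows by induction that the Fourier slices obey

$$\widehat Z^k=(\mathrm{Id}-Q)\widehat B+W_k\widehat X_*,\qquad \widehat X_*-\widehat X^k=F_k\widehat X_*.$$

By Parseval's identity, $E_n(k)=\max_{\omega^n=1}\|\mathbb E\,F_k(\omega)^*F_k(\omega)\|$. With $\phi_k(z)=\mathbb E\|F_k(z)\|_F^2$, this gives

$$\frac1l\max_{\omega^n=1}\phi_k(\omega)\le E_n(k)\le\max_{\omega^n=1}\phi_k(\omega).\tag{4}$$

The first theorem concerns one frequency, so it applies to every tensor.

**Theorem 1** *There is an absolute constant $C_0$ such that, at every frequency with $A\ne0$ and for every $k\ge0$,*

$$\phi_k\ge\max\{q_{\min}(1-\gamma_1)^{2k},\ (1-\gamma_2)^{2k}\},\tag{5}$$

$$\phi_k\le\frac{C_0l^2}{q_{\min}}\Big(1+\frac{\kappa_1^2}{1+k\Gamma}\Big)e^{-\gamma k/4},\tag{6}$$

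$$\phi_k\le10\,l^3\kappa_2^2/q_{\min}.\tag{7}$$

By (5), the errors of the two iterations cannot cancel, although both start from the same data. By (6) and (7), for fixed $l$ and $q_{\min}$, a large overshoot requires $\kappa_1$ and $\kappa_2$ to be large at the same frequency.

From now on we assume:

**(H)** At least one row or column block has smaller normal rank than $A(z)$.

For TREK, (H) says that the normal rank is at least two. If (H) fails, then $F_1=0$ off $\Sigma$, so one step solves all frequencies outside $\Sigma$.

One more exponent measures how much of the overshoot reaches the slowest time scale. Let

$$M_{ij}=\begin{bmatrix}P-P_i&L_i(Q-Q_j)\\0&Q-Q_j\end{bmatrix},\quad \mathcal T(Y)=\sum_{i,j}p_iq_jM_{ij}YM_{ij}^*,\quad Y_0=\begin{bmatrix}P\\A\end{bmatrix}\begin{bmatrix}P\\A\end{bmatrix}^*.$$

By (3), $\phi_k=\operatorname{tr}[\mathcal T^kY_0]_{11}$, where the subscript selects the upper left $l\times l$ block. The appendix shows that the spectrum of $\mathcal T$ lies in $[0,1)$.

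**Definition 4** For $\zeta\in\Sigma$, let $M=2\rho_1+1$. The *overshoot exponent* $s=s_\zeta$ is defined by

$$G(z):=\operatorname{tr}\big[(\mathrm{Id}-\mathcal T)^{-M}Y_0\big]_{11}=\sum_{k\ge0}\binom{k+M-1}{k}\phi_k(z)\asymp|\theta|^{-2(aM+s)}.\tag{8}$$

Thus $s$ is obtained from the pole order of one explicit rational function.

**Theorem 2** *Assume (H), and let $\epsilon_0=(q_{\min}/l)^2$.*

*(i) At each $\zeta\in\Sigma$, the exponent $s$ is an integer, and*

$$0\le s\le\min\big\{\rho_2,\ \max\{\rho_1-|\alpha-\beta|,\,0\}\big\}.\tag{9}$$

*(ii) Uniformly for all sufficiently large $n$ and all $0<\epsilon\le\epsilon_0$,*

$$K_n(\epsilon)\asymp\log\frac1\epsilon+\sum_{\zeta\in\Sigma}N_\zeta^{2a_\zeta}\Big(s_\zeta\log N_\zeta+\log\frac1\epsilon\Big).\tag{10}$$

*(iii) Suppose that some $s_\zeta$ is positive. There are constants $x_\zeta>0$, independent of $\epsilon$, such that for every fixed $\epsilon>0$,*

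$$K_n(\epsilon)=(1+o(1))\max_{\zeta:\,s_\zeta>0}x_\zeta N_\zeta^{2a_\zeta}\log N_\zeta+O_\epsilon\Big(\max_{\zeta\in\Sigma}N_\zeta^{2a_\zeta}\Big).$$

If $\Sigma$ consists of roots of unity, the count for fixed $\epsilon\le\epsilon_0$ therefore has order $n^{2a}$ or $n^{2a}\log n$. Here $a$ is the largest $a_\zeta$, or $0$ if $\Sigma$ is empty. For $\Sigma=\{1\}$ the alternatives are

$$K_n(\epsilon)\asymp n^{2a}\log(1/\epsilon)\quad(s=0),\qquad\qquad K_n(\epsilon)\sim c\,n^{2a}\log n\quad(s>0).$$

In the second case $c$ does not depend on $\epsilon$. This is the cutoff: to leading order, bringing the relative error permanently below $10^{6}$ takes as long as bringing it below $10^{-6}$.

Boundedness of the count can be decided without computing $G$.

**Theorem 3** *Assume (H) and fix $0<\epsilon\le\epsilon_0$. Then $\sup_nK_n(\epsilon)<\infty$ if and only if, at every $\zeta\in\Sigma$, we have $\alpha=\beta=0$ and all the matrices $A^\dagger Q_jA$ stay bounded as $z\to\zeta$. For TREK with normal rank $l$, the last condition reads*

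$$\operatorname{ord}(A_{:j}^*A_{:j'})\ge2\operatorname{ord}A_{:j}\qquad\text{for all }j,j'.\tag{11}$$

Finally we consider random solutions. Let $\mathscr B=\mathscr A_n*\mathscr G+\mathscr N$, where $\mathscr G$ has independent standard normal entries and $\mathscr A_n^**\mathscr N=0$. Parseval's identity gives

$$\bar E_n(k):=\frac{\mathbb E\|\mathscr X^k-\mathscr X_*\|_F^2}{\mathbb E\|\mathscr G\|_F^2}=\frac1{nl}\sum_{\omega^n=1}\phi_k(\omega).\tag{12}$$

Define $\bar K_n(\epsilon)$ from $\bar E_n$ as before. Call $\zeta\in\Sigma$ *unstable* if $\sup_k\phi_k(z)$ is unbounded as $z\to\zeta$. By Theorem 1, this requires $\rho_1,\rho_2\ge1$.

**Theorem 4** *Assume (H) and fix $\epsilon>0$. If no point is unstable, then $\sup_n\bar K_n(\epsilon)<\infty$. Otherwise, for all sufficiently large $n$,*

$$\bar K_n(\epsilon)\asymp\max_{\zeta\ \mathrm{unstable}}N_\zeta^{2a'_\zeta}\log N_\zeta.$$

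*The integers $0\le a'_\zeta\le a_\zeta$ do not depend on $\epsilon$, and $a'_\zeta=a_\zeta$ if and only if $s_\zeta>0$.*

## 4 Examples

The examples are solved analytically. They all concern TREK, and we write $y=1-z$.

**Example 4.1** (Separable blur) Let $A(z)=g(z)H$, where $g$ is a scalar polynomial. The blurring tensors in [7] have this form. Wherever $g(z)\ne0$, the matrix $F_k(z)$ does not depend on $z$. Hence $K_n(\epsilon)$ is the REK count for the matrix $H$. This holds even for $g=y^\nu$, where the condition number of $\mathscr A_n$ grows like $n^\nu$.

**Example 4.2** (All exponents occur) For integers $a,s\ge0$, not both zero, let

$$A(z)=\begin{bmatrix}1&y^s\\0&y^{a+s}\end{bmatrix}.$$

Here $\Sigma=\{1\}$, and (2) gives $\alpha=0$, $\beta=a$, $\rho_1=a+s$ and $\rho_2=s$. By (9), the overshoot exponent is at most $s$.

The squared cosine of the angle between the columns is $\chi=1/(1+|y|^{2a})$. Put $w_k=W_ke_1$. If $j_1=2$, then $\|w_1\|^2=1-\chi$. Afterwards, a change of column multiplies $\|w_k\|^2$ by $\chi$, and a repetition leaves it unchanged. For $k\ge1$ we also have $|(w_k)_2|^2\ge\chi\|w_k\|^2$. If $i_k=2$, then $(F_ke_1)_2=(w_k)_2/y^{a+s}$. Therefore

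$$\mathbb P\big\{\|F_ke_1\|^2\ge|y|^{-2s}\chi^{k+1}\big\}\ge p_2q_2\qquad(k\ge1).\tag{13}$$

Inserting this in (8) shows that the overshoot exponent equals $s$. Both upper bounds in (9) are attained. Since $\alpha=0$, TRK solves the consistent systems with this kernel to a fixed tolerance in $O(1)$ iterations. For $s>0$, TREK needs order $n^{2a}\log n$ on the same systems.

For $a=0$ and $s=1$, the cutoff can be located exactly. Here $\chi=\frac12$, $(p_1,p_2)=(\frac35,\frac25)$ and $(q_1,q_2)=(\frac15,\frac45)$. Conditioning on the last column index shows that $\mathbb E\|w_k\|^2\asymp\mathbb E\|W_k\|_F^2\asymp\mu^k$, where $\mu=(5+\sqrt{13})/10$ is the Perron root of

$$\begin{bmatrix}q_1&q_1/2\\q_2/2&q_2\end{bmatrix}.$$

The two terms of $F_k$ in (3) are orthogonal, so $\phi_k\le(1-\gamma_1)\phi_{k-1}+C|y|^{-2}\mu^k$. As $z\to1$, we have $1-\gamma_1\to\frac35<\mu$. Together with the formula for $(F_ke_1)_2$, this gives $\phi_k\asymp|y|^{-2}\mu^k$ for $k\ge1$ and $z$ near $1$. The remaining frequencies converge uniformly by (6). Since $\sum_{\omega\ne1}|1-\omega|^{-2}\asymp n^2$, we obtain

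$$K_n(\epsilon)=\frac{2\log n}{\log(1/\mu)}+O_\epsilon(1),\qquad \bar K_n(\epsilon)=\frac{\log n}{\log(1/\mu)}+O_\epsilon(1).$$

The overshoot is not a rare event here. By (13), there are data for which one step raises the relative squared error to at least $n^2/(16\pi^2)$ with probability at least $8/25$.

**Example 4.3** (Equal conditioning, different counts) Choose $I\subset[m]$ and $\emptyset\ne J\subsetneq[l]$ with $m-|I|\ge l$. Let $H$ be an $m\times l$ matrix whose minors are all nonzero and for which no two columns of $H_{I^c:}$ are orthogonal. Almost every $H$ qualifies. Form $A(z)$ by multiplying $H_{ij}$ by $y$ whenever $i\in I$ or $j\in J$.

Then $\Sigma=\{1\}$ and $\sigma_{\min}(A(z))\asymp|y|$, so the condition number of $\mathscr A_n$ has order $n$. Also $\rho_2=1$ and $\rho_1=\min\{|I|,1\}$.

The rescaled columns contain the submatrix $H_{I^c:}$, so $\beta=0$. The rescaled rows have rank $l-|J|+\min\{|I|,|J|\}$ at $z=1$, and $R\succeq cA^*A$. Hence $\alpha=0$ if $|I|\ge|J|$, and $\alpha=1$ otherwise.

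If $i_1=i\in I$ and $j_1=j\in J$, then

$$P_iF_1=P_i-P_ie_jA_{:j}^*A/\|A_{:j}\|^2,$$

whose norm has order $1/|y|$. So $z=1$ is unstable exactly when $I\ne\emptyset$. Theorems 2 and 4 now give Table 2.

**Table 2** Orders of the counts in Example 4.3 for a small fixed tolerance

| Case | $(a,s)$ | $K_n$ | $\bar K_n$ |
|---|---|---|---|
| $I=\emptyset$ | $(1,0)$ | $n^2$ | $O(1)$ |
| $1\le\lvert I\rvert<\lvert J\rvert$ | $(1,0)$ | $n^2$ | $\log n$ |
| $\lvert I\rvert\ge\lvert J\rvert$ | $(0,1)$ | $\log n$ | $\log n$ |

## 5 Conclusion

For a fixed kernel satisfying (H), two integers at each singular point, together with its distance to the Fourier grid, determine the order of the worst-case mean-square count of TREK and TREBK. The first integer records the slower of the row and column iterations. The second records an overshoot created by their coupling, and it is responsible for the logarithm and the cutoff. Theorems 2–4 keep $m$, $l$ and the kernel fixed. The analysis needs independent sampling, so it does not cover the greedy method TREGBK of [7].

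## Appendix

### The Proof of Theorem 1

Put $\Pi_{k,t}=(\mathrm{Id}-P_{i_k})\cdots(\mathrm{Id}-P_{i_{t+1}})$, with $\Pi_{k,k}=\mathrm{Id}$. By (3),

$$F_k=\Pi_{k,0}P+\sum_{t=1}^k\Pi_{k,t}P_{i_t}L_{i_t}W_t.\tag{14}$$

*Proof of (5).* On the event $j_1=j$, the columns of $W_t$ indexed by $J_j$ vanish for all $t\ge1$. The corresponding columns of $F_k$ are then those of $\Pi_{k,0}P$. Summing over $j$ and using Jensen's inequality gives

$$\phi_k\ge q_{\min}\mathbb E\|\Pi_{k,0}P\|_F^2\ge q_{\min}\|(\mathrm{Id}-R)^kP\|_F^2\ge q_{\min}(1-\gamma_1)^{2k}.$$

Next choose a unit vector $x=Px$ with $SAx=\gamma_2Ax$. Then $\mathbb EW_kx=(1-\gamma_2)^kAx$. By (3), $\mathbb EF_kx=g_k(R)x$, where

$$g_0=1,\qquad g_k(u)=(1-u)g_{k-1}(u)+u(1-\gamma_2)^k.$$

By induction, $g_k\ge(1-\gamma_2)^k$ on $[0,1]$. Since $R$ is Hermitian with spectrum in $[0,1]$, we get $\phi_k\ge\|g_k(R)x\|^2\ge(1-\gamma_2)^{2k}$.

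*Proof of (6).* Define the order-preserving maps

$$\mathcal R(Y)=\sum_ip_i(P-P_i)Y(P-P_i),\qquad\mathcal S(Y)=\sum_jq_j(Q-Q_j)Y(Q-Q_j).$$

For the Frobenius inner product, $\mathcal R$ is an average of orthogonal projections, and

$$\langle Y,\mathcal RY\rangle\le\operatorname{tr}Y^*(P-R)Y\le(1-\gamma_1)\|Y\|_F^2.$$

So $\mathcal R$ is self-adjoint with spectrum in $[0,1-\gamma_1]$. Since $R=P-\mathcal R(P)$,

$$\operatorname{tr}\mathcal R^t(R)=\langle P,\mathcal R^t(\mathrm{Id}-\mathcal R)P\rangle\le l\max_{0\le u\le1-\gamma_1}u^t(1-u)\le\frac{2l}{t+2}e^{-\gamma_1t/2}.\tag{15}$$

The same statements hold for $\mathcal S,S,Q,\gamma_2$. From $AA^*=\sum_jA_{:J_j}A_{:J_j}^*$ we obtain

$$\frac{\|A\|^2}{\kappa_2^2}S\preceq AA^*\preceq\frac{\|A\|^2}{q_{\min}}S.\tag{16}$$

Hence

$$\mathbb E\|W_t\|_F^2=\operatorname{tr}\mathcal S^t(AA^*)\le\frac{\|A\|^2}{q_{\min}}\operatorname{tr}\mathcal S^t(S),\qquad \mathbb E\|\Pi_{k,t}P_{i_t}\|_F^2=\operatorname{tr}\mathcal R^{k-t}(R).$$

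The row and column indices are independent. Minkowski's inequality in (14), followed by (15), gives

$$\sqrt{\phi_k}\le\sqrt l\,e^{-\gamma_1k/2}+\frac{2l\kappa_1}{\sqrt{q_{\min}}}\sum_{t=0}^k\frac{e^{-\gamma_2t/4-\gamma_1(k-t)/4}}{\sqrt{(t+2)(k-t+2)}}.$$

After replacing $t$ by $k-t$ if necessary, the sum is at most

$$e^{-\gamma k/8}\sum_{t=0}^k\frac{e^{-\Gamma t/8}}{\sqrt{(t+2)(k-t+2)}}.$$

The last sum is at most $4$, even without the exponentials. For $k\ge1$, its terms with $t\le k/2$ total $O((k\Gamma)^{-1/2})$, and the others total at most $4e^{-k\Gamma/16}$. It is therefore $O((1+k\Gamma)^{-1/2})$ with an absolute constant. This proves (6).

*Proof of (7).* We first bound $U_k=A^\dagger W_k$. The inequality $q_jQ_j\preceq S$ implies $q_jQ_jS^\dagger Q_j\preceq Q_j$. Therefore

$$\mathcal S(S^\dagger)=S^\dagger-2Q+\sum_jq_jQ_jS^\dagger Q_j\preceq S^\dagger+S/q_{\min}.$$

As $\mathcal S(Q)=Q-S$, the matrix $H=S^\dagger+Q/q_{\min}$ satisfies $\mathcal S(H)\preceq H$. By (16),

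$$\mathbb E\|U_k\|_F^2\le\frac{\kappa_2^2}{\|A\|^2}\mathbb E\operatorname{tr}W_k^*HW_k\le\frac{\kappa_2^2}{\|A\|^2}\operatorname{tr}A^*HA\le\frac{2l\kappa_2^2}{q_{\min}}=:B_0.$$

Now $F_k=(\mathrm{Id}-P_{i_k})F_{k-1}+P_{i_k}U_k$ and $F_0=U_0$. Let $\bar F_k$ be the conditional mean of $F_k$ given all column indices. Then $\bar F_k=(\mathrm{Id}-R)\bar F_{k-1}+RU_k$. In an orthonormal eigenbasis of $R$, each row of $\bar F_k$ is a deterministic convex combination of the corresponding rows of $U_0,\dots,U_k$. Thus $\mathbb E\|\bar F_k\|_F^2\le lB_0$.

Put $D_k=F_k-\bar F_k$ and $V_k=U_k-\bar F_{k-1}$. Then $\mathbb E\|V_k\|_F^2\le4lB_0$, and

$$D_k=(P-P_{i_k})D_{k-1}+(P_{i_k}-R)V_k.$$

Given the column indices, $V_k$ is fixed, while $D_{k-1}$ is centred and independent of $i_k$. So the cross terms in $\mathbb ED_kD_k^*$ vanish. For any matrix $V$,

$$\sum_ip_i(P_i-R)VV^*(P_i-R)\preceq\sum_ip_iP_iVV^*P_i\preceq\|V\|_F^2R.$$

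It follows that $\mathbb ED_kD_k^*\preceq\mathcal R(\mathbb ED_{k-1}D_{k-1}^*)+4lB_0R$. Since $\mathcal R(P)+R=P$, induction gives $\mathbb ED_kD_k^*\preceq4lB_0P$. Hence

$$\phi_k=\mathbb E\|\bar F_k\|_F^2+\mathbb E\|D_k\|_F^2\le5l^2B_0,$$

which is (7). ∎

### The error near a singular point

We record three facts. First, (6) and continuity off $\Sigma$ give, for every $\eta>0$,

$$\phi_k(z)\le C_\eta e^{-c_\eta k}\qquad\text{if }z\in\Sigma\text{ or }\operatorname{dist}(z,\Sigma)\ge\eta.\tag{17}$$

Second, off $\Sigma$, (H) provides a unit vector in the range of $P-P_i$ or $Q-Q_j$ for some block. Testing $R$ or $S$ on it gives $1-\gamma\ge\min\{p_{\min},q_{\min}\}$. So (5) implies

$$\phi_k(z)\ge q_{\min}e^{-C\gamma(z)k}\qquad(z\notin\Sigma).\tag{18}$$

Third, repeating the previous pair of indices leaves $(F_k,W_k)$ unchanged. Thus

$$\phi_{k+1}\ge p_{\min}q_{\min}\,\phi_k\qquad(k\ge1).\tag{19}$$

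In the next two lemmas, $\zeta\in\Sigma$ is fixed and $\theta\ne0$ is small. Put $d=(l+m)^2$.

**Lemma 1** *There is a decomposition $\phi_k=\phi_k^\circ+\sum_\tau\phi_k^\tau$ over finitely many distinct pairs $\tau=(h,\lambda)$, with level $h\in\{0,\dots,a\}$ and rate $\lambda>0$, having the following properties. There is $k_0\ge1$ such that $|\phi_k^\circ|\le|\theta|^{k/2}$ for $k\ge k_0$. For each $\tau$ there are an integer $\sigma_\tau$ and a nonzero real polynomial $f_\tau$ such that, uniformly in $k\ge0$,*

$$\phi_k^\tau=\theta^{-\sigma_\tau}e^{-\lambda t}\Big(f_\tau(t)+O\big(|\theta|(1+t)^de^{C|\theta|t}\big)\Big),\qquad t=k\theta^{2h}.\tag{20}$$

*Proof* The map $\mathcal T$ is block triangular with respect to the four blocks of its argument. Its diagonal blocks are

$$\mathcal R,\qquad Y\mapsto(P-R)Y(Q-S),\qquad Y\mapsto(Q-S)Y(P-R),\qquad\mathcal S.$$

Each is self-adjoint, is analytic in $\theta$, and has spectrum in $[0,1-\gamma]$. By Rellich's theorem, the $d$ eigenvalues $\mu(\theta)$ of $\mathcal T$ are real analytic. Since $\gamma\asymp\theta^{2a}$, each has exactly one of the following types:

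- the null type, if $\mu(0)=0$;
- type $(0,\lambda)$, if $\mu(0)=e^{-\lambda}\in(0,1)$;
- type $(h,\lambda)$ with $1\le h\le a$, if $1-\mu=\lambda\theta^{2h}(1+O(\theta))$.

By the Cayley–Hamilton theorem, the sequence $(\phi_k)$ is annihilated by $\prod_\mu(\mathsf D-\mu)$, where $\mathsf D$ is the shift in $k$. Group the factors by type. The resulting polynomials are pairwise coprime over the field of real meromorphic germs at $\theta=0$. Bézout's identity therefore splits $(\phi_k)$ into one sequence for each type, annihilated by the factors of that type. Only finitely many meromorphic coefficients occur in the identity, so the splitting holds on a single punctured interval for all $k$.

Let $(\psi_k)$ be one of these sequences, with roots $\mu_1,\dots,\mu_e$. Newton's interpolation formula for $x^k$ and the mean value theorem for divided differences give

$$\psi_k=\sum_{\nu=0}^{e-1}v_\nu(\theta)\binom k\nu\xi_{k,\nu}^{\,k-\nu},\qquad v_\nu=\big[(\mathsf D-\mu_1)\cdots(\mathsf D-\mu_\nu)\psi\big]_0.$$

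Here $v_\nu$ is meromorphic, $\xi_{k,\nu}$ lies between the smallest and largest root, and terms with $\nu>k$ are zero.

For the null type, this gives $|\psi_k|\le C|\theta|^{-C}k^d(C|\theta|)^{k-d}$ for $k\ge d$. This is at most $|\theta|^{k/2}$ for large $k$ and small $\theta$.

For type $(h,\lambda)$, we have $\log\xi_{k,\nu}=-\lambda\theta^{2h}(1+O(\theta))$. Hence

$$\theta^{2h\nu}\binom k\nu\xi_{k,\nu}^{\,k-\nu}=e^{-\lambda t}\Big(u_\nu(t)+O\big(|\theta|(1+t)^de^{C|\theta|t}\big)\Big),$$

where $u_\nu(t)=t^\nu/\nu!$ if $h\ge1$, and $u_\nu(t)=e^{\lambda\nu}\binom t\nu$ if $h=0$. Discard the type if all $v_\nu$ vanish identically. Otherwise, let $-\sigma_\tau$ be the least order at $0$ of the functions $v_\nu\theta^{-2h\nu}$. Their leading terms give (20). The polynomial $f_\tau$ is nonzero because the $u_\nu$ have distinct degrees. ∎

For each $\eta\in(0,1)$ and sufficiently small $\theta$, (20) implies

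$$|\phi_k^\tau|\le C_\eta|\theta|^{-\sigma_\tau}e^{-(1-\eta)\lambda k\theta^{2h}}.\tag{21}$$

Let $\phi_k^{<h}$ be the sum of $\phi_k^\circ$ and all terms of level below $h$. If $h\ge1$ and $k\ge|\theta|^{1-2h}$, then $k\theta^{2h-2}\ge1/|\theta|$. Consequently,

$$|\phi_k^{<h}|\le Ce^{-c/|\theta|}e^{-k\theta^{2h}}\quad(h\ge1,\ k\ge|\theta|^{1-2h}),\qquad |\phi_k^{<0}|\le|\theta|^{k/2}\quad(k\ge k_0).\tag{22}$$

Let $\sigma_h$ be the largest $\sigma_\tau$ at level $h$, with $\sigma_h=-\infty$ if that level is empty.

**Lemma 2** *Assume (H).*

*(i) The number $\sigma_a$ is a nonnegative even integer. For some $t_0\ge1$,*

$$\phi_k\le C|\theta|^{-\sigma_a}e^{-ck\theta^{2a}}\qquad\text{if }k\ge k_1:=\max\{k_0,|\theta|^{1-2a}\},\tag{23}$$

$$\phi_k\ge c|\theta|^{-\sigma_a}\qquad\text{if }t_0\le k\theta^{2a}\le2t_0.\tag{24}$$

*(ii) The point $\zeta$ is unstable if and only if some $\sigma_h$ is positive. In that case, let $a'$ be the largest such level and put $\Lambda(x)=\max_{\tau=(a',\lambda)}(\sigma_\tau-\lambda x)$. Then $\Lambda(0)\ge2$. For all but finitely many $x>0$ with $\Lambda(x)>0$,*

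$$\phi_k=|\theta|^{-\Lambda(x)+o(1)}\qquad\text{at }k=\lceil x\theta^{-2a'}\log(1/|\theta|)\rceil,\quad\theta\to0.\tag{25}$$

*Proof* Suppose that $\sigma_h$ is finite and exceeds $\sigma_{h'}$ for all $h'>h$. Let $g(t)=\sum e^{-\lambda t}f_\tau(t)$, summed over the types of level $h$ with $\sigma_\tau=\sigma_h$. Their rates are distinct, so $g$ has no large zeros. For a sufficiently large $t_0$, (20)–(22) give

$$\theta^{\sigma_h}\phi_k=g(k\theta^{2h})+o(1)\qquad\text{uniformly for }t_0\le k\theta^{2h}\le2t_0.\tag{26}$$

This holds for both signs of $\theta$, and $\phi_k\ge0$. Hence $g>0$ on $[t_0,2t_0]$, and $\sigma_h$ is even.

(i) If $\sigma_a<0$, then (21) and (22) give $\phi_k\to0$ at $k=\lceil k_0\theta^{-2a}\rceil$. This contradicts (18), so $\sigma_a\ge0$. Taking $h=a$ in (26) proves evenness and (24). The bound (23) follows from (21) and (22).

(ii) If all $\sigma_h\le0$, then $\phi_k$ is uniformly bounded for $k\ge k_0$ by Lemma 1 and (21). Inequality (19) and $\phi_0\le l$ cover the smaller $k$.

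Otherwise, (26) with $h=a'$ shows that $\Lambda(0)=\sigma_{a'}$ is even, hence at least $2$. At the time in (25), formula (20) gives $|\phi_k^\tau|=|\theta|^{-(\sigma_\tau-\lambda x)+o(1)}$ for each term of level $a'$. Except for finitely many $x$, these exponents are distinct, so one term dominates. The other levels contribute $O(1)$ by (21) and (22). This proves (25), and with it instability. ∎

### The Proof of Theorem 2

(i) We show that $2s=\sigma_a$. By (23) and (24), the terms of (8) with $k\ge k_1$ have a sum of order $|\theta|^{-2aM-\sigma_a}$. If $a\ge1$, (6) bounds the sum of the remaining terms by

$$C|\theta|^{-2\rho_1}k_1^M\le C|\theta|^{M-2\rho_1-2aM}\le C|\theta|^{-2aM}.$$

If $a=0$, (19) and (23) bound that sum by $C|\theta|^{-\sigma_a}$. Thus $2s=\sigma_a$, and $s$ is a nonnegative integer.

In the range of (24), we have $1+k\Gamma\asymp|\theta|^{-2|\alpha-\beta|}$. Comparing (24) with (6) and (7) proves (9).

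(ii) Fix $\zeta\in\Sigma$ and write $N=N_\zeta$. Every $n$th root of unity near $\zeta$, other than $\zeta$ itself, has $|\theta|\ge1/N$. At these points, (23) gives

$$\phi_k\le CN^{2s}e^{-ckN^{-2a}}\qquad(k\ge k_0N^{2a}).\tag{27}$$

Together with (17) and (4), this proves the upper bound in (10).

For the lower bound, apply (18) and (4) at $k=K_n(\epsilon)$. Every $n$th root of unity $\omega\notin\Sigma$ satisfies

$$C\gamma(\omega)K_n(\epsilon)\ge\log\frac{q_{\min}}{l\epsilon}\ge\frac12\log\frac1\epsilon.$$

Any such $\omega$ gives $K_n(\epsilon)\ge c\log(1/\epsilon)$. The root with $|\theta|=1/N$ gives $K_n(\epsilon)\ge cN^{2a}\log(1/\epsilon)$.

If $s>0$, then $a'=a$ in Lemma 2. Define

$$x_\zeta=\max_{\tau=(a,\lambda)}\sigma_\tau/\lambda>0.$$

Then $\Lambda(x)>0$ for $0<x<x_\zeta$. For all but finitely many such $x$, (25) at $|\theta|=1/N$ shows that

$$E_n\big(\lceil xN^{2a}\log N\rceil\big)\to\infty.\tag{28}$$

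Hence $K_n(\epsilon)\ge cN^{2a}\log N$ for large $n$, uniformly in $\epsilon\le\epsilon_0$. Since $\Sigma$ is finite, these bounds prove (10).

(iii) The lower bound follows from (28) by letting $x$ increase to $x_\zeta$.

For the upper bound, let $s_\zeta>0$ and $x>x_\zeta$, and choose $\eta$ with $(1-\eta)x>x_\zeta$. Suppose that $k\ge xN^{2a}\log N$, and that $|\theta|\ge1/N$ is small enough for (21). Each term of level $a$ is at most

$$C_\eta N^{\max\{\sigma_\tau,0\}-(1-\eta)\lambda x}=o(1)$$

in absolute value. By (22), the other terms total $O(N^{-x})$. Frequencies near a point with $s_\zeta=0$ need $O_\epsilon(N_\zeta^{2a_\zeta})$ steps by (27). All remaining frequencies need a bounded number of steps by (17). Letting $x$ decrease to $x_\zeta$ completes the proof. ∎

### The Proof of Theorem 3

Each $K_n(\epsilon)$ is finite by (6), and $N_\zeta\to\infty$. So (10) shows that the count is bounded exactly when $a_\zeta=s_\zeta=0$ for all $\zeta$. Fix $\zeta$ with $a=0$, and put $T_j=P-A^\dagger Q_jA$.

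By (3), $A^\dagger W_k=T_{j_k}\cdots T_{j_1}$ and $L_iW_k=P_iA^\dagger W_k$. If every $T_j$ is bounded near $\zeta$, then so is $\phi_k$ for each fixed $k$. By (24), $s=0$.

Conversely, if $s=0$, then $\phi_1$ is bounded near $\zeta$ by Lemma 2(ii). Since $P_{i_1}F_1=P_{i_1}T_{j_1}$,

$$\phi_1\ge\sum_jq_j\operatorname{tr}T_j^*RT_j\ge\gamma_1\sum_jq_j\|T_j\|_F^2.$$

As $\gamma_1$ is bounded below, every $T_j$ is bounded.

For TREK with normal rank $l$, we have $A^\dagger Q_jA=e_jA_{:j}^*A/\|A_{:j}\|^2$ off $\Sigma$. This gives (11). ∎

### The Proof of Theorem 4

At an unstable point, let $a'_\zeta$ be the level $a'$ of Lemma 2. Since $\sigma_a=2s$, it equals $a_\zeta$ exactly when $s_\zeta>0$.

For the lower bound, use $\Lambda(0)\ge2$ to choose $x>0$ for which (25) holds and $\Lambda(x)>1$. Keep only the root with $|\theta|=1/N$ in (12). Since $N\ge n/2\pi$,

$$\bar E_n\big(\lceil xN^{2a'}\log N\rceil\big)\ge\frac{N^{\Lambda(x)-o(1)}}{nl}\to\infty.$$

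For the upper bound, let $k\ge C_1N^{2a'}\log N$, and let $|\theta|\ge1/N$ be small. By (21), the terms of level at most $a'$ are bounded if $C_1$ is large enough. The terms of higher level are bounded because their exponents $\sigma_\tau$ are nonpositive. The term $\phi_k^\circ$ is bounded by Lemma 1.

Near the other points of $\Sigma$, $\phi_k$ is bounded by definition, and elsewhere it is bounded by (17). Thus $\phi_k(\omega)\le C$ at all $n$th roots of unity as soon as

$$k\ge C_1\max_{\zeta\ \mathrm{unstable}}N_\zeta^{2a'_\zeta}\log N_\zeta,$$

where an empty maximum is $0$.

Only $O(\eta n+1)$ roots lie within distance $\eta$ of $\Sigma$. For such $k$, (12) and (17) therefore give

$$\bar E_n(k)\le C(\eta+1/n)+C_\eta e^{-c_\eta k}.$$

Choose $\eta$ small in terms of $\epsilon$. The right side is then at most $\epsilon$ once $n$ and $k$ exceed constants depending on $\epsilon$. Each of the finitely many smaller $n$ has a finite count by (6). This proves both assertions. ∎
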